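# SCREENING A CONVEX OBJECTIVE ON AN INTEGER LATTICE: HOW MANY SOLUTIONS MUST BE SIMULATED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many solutions must be simulated to screen a convex objective on an integer lattice of fixed dimension $d\ge2$. The feasible set $\mathscr X$ consists of the integer points of a bounded convex set, only feasible solutions can be simulated, and outputs are sub-Gaussian with a known scale. Suppose an unknown number $m$ of solutions are within $\varepsilon$ of optimal. We give a sequential design that, with high probability, simulates $O(\log|\mathscr X|+m^{(d-1)/(d+1)})$ solutions, retains every optimum, and retains nothing that is suboptimal by $\varepsilon$ or more. If a fraction $\delta<1/2$ of the retained solutions may be poor, the second term falls to $\min\{m^{(d-1)/(d+1)},\delta^{-(d-1)/2}\}$. On cubes, in the worst case over convex objectives of unrestricted range, no procedure improves either bound by more than a factor depending on $d$. With $\delta=0$, the design also makes the plausible optima of Plumlee and Nelson $\varepsilon$-consistent.

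## 1 INTRODUCTION

A screening procedure returns a subset of the feasible solutions of a simulation optimization problem. The subset should contain the optimum and should not contain poor solutions. Classical subset selection meets both requirements by simulating everything. Plumlee and Nelson (2018) showed that structure such as convexity can rule out solutions that were never simulated. Their set of *plausible optima* contains the optimum with prescribed confidence, and in the limit it excludes every solution whose optimality gap exceeds a number $\varepsilon_o$ determined by the experimental set.

They left open how $\varepsilon_o$ depends on that set. This question decides how much the idea can save: how many solutions must be simulated before all poor ones are excluded? We answer it for their notion of discrete convexity when the decision variables are integers.

Let $m$ be the number of solutions within $\varepsilon$ of optimal, and allow a fraction $\delta\in[0,1/2)$ of the retained solutions to lie outside that group. For fixed $d\ge 2$ the answer has order
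$$\log|\mathscr X|+\min\left\{m^{(d-1)/(d+1)},\ \delta^{-(d-1)/2}\right\}.$$
The upper bound holds on the integer points of any bounded convex set. It requires no knowledge of $m$, no Lipschitz constant and no gradients. The lower bound holds on cubes, in the worst case over convex objectives, for every sequential and randomized procedure.

Thus exhaustive simulation is never needed on a large problem of this kind. In the plane, the cube root of the number of solutions is always enough, up to a constant. Logarithmically many solutions suffice to make 99% of the retained ones good, but removing the last poor ones can cost polynomially many. The exponent $(d-1)/(d+1)$ comes from the theorem of Andrews (1963) on the vertices of a lattice polytope. Our main task is to attain it, without a logarithmic loss, when the polytope is unknown and is seen only through noisy function values.

Section 2 gives the setting and reviews related work. Section 3 describes the design and Section 4 illustrates the difficulty. Section 5 states its guarantees, and Section 6 completes their proof by counting the simulated solutions. Section 7 contains the lower bounds, and Section 8 concludes.

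## 2 SETTING AND GOALS

Throughout, $d\ge2$, and $C,c$ are positive constants that depend only on $d$ and may change between appearances. Write $a_r=(r-1)/(r+1)$ and $a=a_d$.

**Definition 1** A finite set $A\subset\mathbb Z^d$ is *lattice-convex* if $A=\operatorname{conv}(A)\cap\mathbb Z^d$.

We assume that $\mathscr X$ is lattice-convex. Boxes qualify, as do boxes with linear or convex constraints. Intersecting a lattice-convex set with a convex set gives another lattice-convex set. The objective $\mu$ belongs to the convex class of Plumlee and Nelson (2018).

**Definition 2** A function $\mu$ on $\mathscr X$ lies in $\mathscr M_C$ if each $z\in\mathscr X$ has a vector $\xi(z)$ with $\mu(x)\ge\mu(z)+\xi(z)^\top(x-z)$ for all $x\in\mathscr X$.

The maximum of these affine functions is a convex extension of $\mu$ to $\mathbb R^d$, which we also call $\mu$. Let $\mu^\star$ be the minimum over $\mathscr X$. Ties are allowed. For $\varepsilon>0$ put
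$$\mathscr X_\varepsilon=\{x\in\mathscr X:\mu(x)<\mu^\star+\varepsilon\}.$$

Only points of $\mathscr X$ can be simulated. Replications are independent and satisfy $\mathbb E\,e^{\theta(Y(x)-\mu(x))}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$, with $\sigma>0$ known. A procedure samples sequentially, stops, and returns $\mathsf S\subseteq\mathscr X$. Its *experimental set* $\mathsf X$ consists of the $K$ distinct solutions it simulated, and $N$ is its total number of replications.

**Definition 3** A procedure attains *confidence* $1-\alpha$ if each optimal solution belongs to $\mathsf S$ with probability at least $1-\alpha$.

**Definition 4** A procedure attains *$(\varepsilon,\delta)$-consistency* at level $\alpha$ if $|\mathsf S\setminus\mathscr X_\varepsilon|\le\delta|\mathsf S|$ with probability at least $1-\alpha$.

The case $\delta=0$ is a finite-sample form of the $\varepsilon$-consistency of Plumlee and Nelson. We read $\delta^{-(d-1)/2}$ as $+\infty$ in that case.

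**Remark 1** Eckman et al. (2022) extend plausible screening to other discrepancies and notions of acceptability, and prove confidence and consistency for a given experimental set. Zhang et al. (2020) bound the cost of selecting one good solution under $L^\natural$-convexity, a stronger assumption than ours. For exact values at integer points, Larson et al. (2021) give a finitely convergent method. Veselov et al. (2020) find one minimizer with logarithmically many comparisons in fixed dimension, and Chirkov et al. (2019) give logarithmic lower bounds. The term $\log|\mathscr X|$ is therefore familiar. The second term, which is the cost of screening, is the contribution of this paper. We know of no earlier bound for Definitions 3 and 4 in this setting that improves on exhaustive simulation.

**Remark 2** Several ingredients are borrowed. Branching on thin sets is due to Lenstra (1983). Cuts from function values go back to Nemirovski and Yudin (1983) and, with noise, to Agarwal et al. (2013). Refining an inner and an outer approximation together is the sandwich principle (Rote 1992), and $\delta^{-(d-1)/2}$ is the classical rate for approximating convex bodies by polytopes. Lemma 4 is a lattice version of the wet-part estimate of Bárány and Larman (1988), proved by the sampling method of Clarkson and Shor (1989). In the plane, a cube-root cost also arises when lattice points under a known curve are counted (Sladkey 2012).

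## 3 CHOOSING THE EXPERIMENTAL SET

We first solve a deterministic problem. A threshold $\tau$ and a tolerance $w\ge0$ are given. Simulating $x$ produces an estimate $\widehat\mu(x)$, which is stored, and we suppose that
$$|\widehat\mu(x)-\mu(x)|\le w\quad\text{for every simulated }x.\tag{1}$$
We wish to retain the solutions with $\mu\le\tau$ and discard those with $\mu>\tau+8w$.

All geometry of a lattice-convex set $A$ takes place in its affine hull, whose dimension we call the dimension of $A$. Fix
$$R=(32(d+1))^d,\qquad\gamma=\frac1{96\,dR}.$$
A set of positive dimension is *thin* if it lies in at most $\omega$ parallel hyperplanes, where $\omega=\omega(d)$ is chosen in Lemma 1. Its intersections with these hyperplanes are its *slices*. A set of positive dimension that is not thin is *thick*. Let $B$ denote the closed Euclidean unit ball.

**Lemma 1** There is $\omega(d)$ such that every thick lattice-convex set $A$ has affine coordinates in which $B\subseteq\operatorname{conv}A\subseteq dB$ and the following hold.

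(a) Every open ball of radius $\lambda\in[2\gamma,1]$ contains at least $(\lambda/(2d+2))^d|A|$ lattice points.

(b) The volume of $\operatorname{conv}A$, divided by the determinant of the lattice, is at most $C|A|$.

(c) There is a *net* $\mathcal N$ of at most $C$ lattice points that comes within $2\gamma$ of every point of $(d+1)B$. For any closed ball $D\subseteq(d+1)B$ of radius $\lambda\ge4\gamma$, the set $\operatorname{conv}(\mathcal N\cap D)$ contains the concentric ball of radius $\lambda-4\gamma$.

*Proof.* John's theorem supplies the coordinates (John 1948). The flatness theorem (see Kannan and Lovász 1988) gives a constant $F_d$ with this property: if a convex body of dimension at most $d$ contains no lattice point, some nonzero dual lattice vector varies by at most $F_d$ over it. If a closed ball of radius $\gamma$ contained no lattice point, such a vector would vary by at most $dF_d/\gamma$ over $dB$. With $\omega=\lfloor dF_d/\gamma\rfloor+1$, the set $A$ would be thin. Hence every point is within $\gamma$ of the lattice.

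Let $r$ be the dimension and let $v$ be the volume of $B$ divided by the determinant. Voronoi cells have radius at most $\gamma$. So an open ball of radius $\lambda$ contains at least $(\lambda-\gamma)^rv\ge(\lambda/2)^rv$ lattice points, while $|A|\le(d+1)^rv$. This proves (a). Taking $\lambda=1$ gives $|A|\ge2^{-r}v$, which proves (b).

For (c), take a $\gamma$-net of $(d+1)B$ of bounded size and move each point to a nearest lattice point. Let $z$ be the center of $D$ and $u$ a unit vector. Some $p\in\mathcal N$ is within $2\gamma$ of $z+(\lambda-2\gamma)u$. Then $p\in D$ and $u^\top(p-z)\ge\lambda-4\gamma$. Since $u$ was arbitrary, the claim follows by separation. □

The design has two routines, each with a resolution $\kappa\ge1/2$. A retained solution is marked *verified* or *unverified*. The first routine narrows the search to sets whose central part is known to be good.

**SCREEN$(A,\kappa)$**

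1. If $|A|\le\kappa$, retain $A$ as unverified and stop.
2. If $A=\{x\}$, simulate $x$. Retain it as verified if $\widehat\mu(x)\le\tau+w$, and discard it otherwise. Stop.
3. If $A$ is thin, run SCREEN on each slice and stop.
4. If $A$ is thick, use the coordinates of Lemma 1 and simulate $\mathcal N\cap A$. Let $p_0$ maximize $\widehat\mu$ on $\mathcal N\cap\frac14B$, and put $b=\widehat\mu(p_0)$.
   - If $b\le\tau+7w$, call $A$ a *core*, run SHAVE$(A,\kappa)$ and stop.
   - Otherwise *cut*. Put $Q=\operatorname{conv}\{p\in\mathcal N\cap A:\widehat\mu(p)\le(\tau+b+3w)/2\}$, discard $A\setminus2Q$, and return to Step 1 with $A\cap2Q$.

The second routine keeps an outer set $O$ and an inner polytope $H$. It always works on the largest cap of $O$ that misses $H$.

**SHAVE$(A,\kappa)$** Start with $O=A$ and $H=H_0:=\operatorname{conv}(\mathcal N\cap\frac14B)$. Repeat the following.

1. Among open halfspaces $G$ disjoint from $H$, choose one that maximizes $t=|O\cap G|$, and put $Z=O\cap G$. If $t\le\kappa$, retain $O\cap H$ as verified and $O\setminus H$ as unverified, and stop.
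2. If $Z$ has lower dimension than $A$, run SCREEN$(Z,\kappa)$. If it has the same dimension and is thin, run SCREEN on its slices with resolution $\kappa$. In either case delete $Z$ from $O$.
3. Otherwise use the coordinates and net that Lemma 1 gives for $Z$, and let $u$ be the inner unit normal of $G$. Simulate the points $p\in\mathcal N\cap Z$ with $u^\top p\ge-1/4$.
   - If one of them has $\widehat\mu(p)\le\tau+7w$, replace $H$ by $\operatorname{conv}(H\cup\{p\})$.
   - If none does, discard the points $x\in O$ with $u^\top x\ge0$.

The *threshold procedure* runs SCREEN$(\mathscr X,1/2)$, except that each core $A$ found in this outermost run is shaved at resolution
$$\kappa_A=\max\{1/2,\ c_0\delta^{(d+1)/2}|A|\}.$$
The constant $c_0=c_0(d)\le1/2$ is chosen in Section 6. The output $\mathsf S$ consists of all retained solutions. If $p_0\in Q$ at some cut, the procedure aborts and returns $\mathscr X$; we will see that this cannot happen under (1). All remaining choices are fixed in advance.

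## 4 ILLUSTRATION

Let $d=2$, and let $\mu$ vanish on the lattice points of a disc of radius $\lambda$ and rise steeply outside it. Then $m\approx\pi\lambda^2$, and the convex hull of these points has of order $\lambda^{2/3}\approx m^{1/3}$ vertices. The value at any one vertex can be raised by $2\varepsilon$ without violating convexity or changing another value. So the vertices have to be simulated. Following the boundary point by point would cost of order $m^{1/2}$, which is too much. SHAVE instead settles a constant fraction of a thick cap at bounded cost, and treats a thin cap as a few one-dimensional problems.

The design has to be sequential. Suppose an experimental set fixed in advance omits a solution $v$, and let $e$ be a signed coordinate vector with $v+e\in\mathscr X$. Consider
$$\mu_\pm(x)=4\varepsilon\left(\|x-v\|^2-e^\top(x-v)\right)\pm2\varepsilon\,\mathbf 1\{x=v\}.$$
Each tangent plane of the quadratic at a lattice point lies at least $4\varepsilon$ below it at all other lattice points, so $\mu_\pm\in\mathscr M_C$. The two functions agree away from $v$. Yet $\mathscr X_\varepsilon=\{v\}$ under $\mu_-$ and $\mathscr X_\varepsilon=\{v+e\}$ under $\mu_+$. Hence, for $\alpha,\delta<1/2$, a fixed experimental set on a cube must be exhaustive, even when $m=1$.

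## 5 CONFIDENCE AND CONSISTENCY

The basic guarantee is deterministic.

**Theorem 1** Let $\mathscr X$ be lattice-convex, $\mu\in\mathscr M_C$ and $\delta\in[0,1/2)$, and suppose (1) holds. The threshold procedure retains every solution with $\mu\le\tau$, and at most $\delta|\mathsf S|$ retained solutions have $\mu>\tau+8w$. It simulates at most
$$C\left(\log(2|\mathscr X|)+\min\{m_\tau^{a},\ \delta^{-(d-1)/2}\}\right)$$
solutions, where $m_\tau=|\{x\in\mathscr X:\mu(x)\le\tau+8w\}|$.

With $w=\delta=0$, this recovers a sublevel set exactly from $O(\log(2|\mathscr X|)+m_\tau^a)$ function values. Its statistical counterpart is our main upper bound.

**Theorem 2** In the setting of Section 2, let $\varepsilon>0$, $\alpha\in(0,1)$ and $\delta\in[0,1/2)$. There is a procedure for which, with probability at least $1-\alpha$, all of the following hold:

(i) $\mathsf S$ contains every solution with $\mu\le\mu^\star+\varepsilon/2$;

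(ii) $|\mathsf S\setminus\mathscr X_\varepsilon|\le\delta|\mathsf S|$;

(iii) with $m=|\mathscr X_\varepsilon|$,
$$K\le C\left(\log(2|\mathscr X|)+\min\{m^{a},\delta^{-(d-1)/2}\}\right),\qquad N\le CK\left(1+\frac{\sigma^2}{\varepsilon^2}\log\frac{2K}{\alpha}\right);$$

(iv) every $g\in\mathscr M_C$ with $|g-\mu|\le\varepsilon/72$ on $\mathsf X$ has all its minimizers over $\mathscr X$ in $\mathsf S$.

**Remark 3** Part (iv) transfers the result to plausible optima. Plumlee and Nelson's $\varepsilon_o$ is the largest true optimality gap at a minimizer of a convex function that agrees with $\mu$ on $\mathsf X$. For $\delta=0$, parts (ii) and (iv) give $\varepsilon_o<\varepsilon$. Suppose further that their method, with cutoff $\mathsf L$, is applied to fresh replications on $\mathsf X$. Its output lies in $\mathsf S$ as soon as
$$|\widehat\mu_k-\mu(x_k)|+\widehat\sigma_k\sqrt{\mathsf L/n_k}\le\varepsilon/72\quad\text{for all }k,$$
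where $\widehat\mu_k$, $\widehat\sigma_k$ and $n_k$ are the new sample means, standard deviations and sample sizes.

The next two lemmas show that each step is valid and makes progress. Both assume (1).

**Lemma 2** At a core, $H_0\supseteq\frac18B$ and $\mu\le\tau+8w$ on $H_0$. A cut discards only solutions with $\mu>\tau$, and it discards at least $c|A|$ of them. Excluding its calls to SHAVE, SCREEN$(A,\kappa)$ simulates at most $C\log(2+|A|/\kappa)$ solutions, finds at most $C$ cores, and leaves at most $C\kappa$ solutions unverified.

*Proof.* In Step 4, Lemma 1(c) gives $\operatorname{conv}(\mathcal N\cap\frac14B)\supseteq\frac18B$. On this hull $\mu\le b+w$ by convexity. This proves the first statement.

Now let $b>\tau+7w$, and let $x\in A$ have $\mu(x)\le\tau$. The ball $D=\frac12x+\frac1{16}B$ lies in $\operatorname{conv}A$, and $\mu\le(\tau+b+w)/2$ on it. Every point of $\mathcal N\cap D$ therefore lies in $A$ and has estimate at most $(\tau+b+3w)/2$. Lemma 1(c) gives $x/2\in Q$, so $x$ survives.

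On $Q$ we have $\mu\le(\tau+b+5w)/2<b-w\le\mu(p_0)$. Thus $p_0\notin Q$. Some closed halfspace through $2p_0\in\frac12B$ then misses $2Q$. Its intersection with $B$ contains a ball of radius $1/4$, and Lemma 1(a) shows that at least $c|A|$ solutions are discarded.

A run of consecutive cuts thus has length at most $C\log(2+|A|/\kappa)$, and each cut simulates at most $C$ solutions. The run ends in a core, in Step 1 or 2, or in at most $\omega$ slices of smaller dimension. So there are at most $(\omega+1)^d$ runs, and the last statement follows. □

**Lemma 3** Throughout SHAVE, $O$ is lattice-convex, the vertices of $H$ belong to $O$, and $\mu\le\tau+8w$ on $H$. Step 3 discards only solutions with $\mu>\tau$. Each execution of Step 2 or 3 reduces $|O\setminus H|$ by at least $ct$.

*Proof.* Step 2 removes $t$ points of $O\setminus H$ and preserves the stated properties. Consider Step 3, in the coordinates of $Z$. Since $B\subset G$, the halfspace $G$ contains $\{y:u^\top y\ge-1\}$. We first show that
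$$H\text{ contains a ball }E\subseteq RB\text{ of radius }1/(8d).\tag{2}$$

Suppose $O\subseteq RB$, so that $H\subseteq RB$. By Lemmas 1 and 2, $H_0$ contains a homothetic copy of $\operatorname{conv}A$ with ratio $1/(8d)$. This statement does not depend on the coordinates. As $\operatorname{conv}A\supseteq\operatorname{conv}Z\supseteq B$, claim (2) follows.

Otherwise $\operatorname{conv}O$ contains a point $q$ with $\|q\|=R$. It then contains $\theta q+\frac14B$ for every $\theta\in[1/4,3/4]$. We show that $\frac12q+\frac18B\subseteq H$, which gives (2). Suppose a point $z$ of this ball is not in $H$. Take an open halfspace $G'$ that contains $z$ and misses $H$, and let $u'$ be its inner unit normal. Choose $e=\pm q/R$ with $u'^\top e\ge0$. The open balls of radius $1/16$ centered at
$$z+\tfrac1{16}u'+\tfrac k8e,\qquad k=0,1,\dots,2R,$$
are disjoint and lie in $G'\cap\operatorname{conv}O$. By Lemma 1(a), each contains at least $t/R$ lattice points. Hence $|O\cap G'|>t$, contrary to the choice of $G$. This proves (2).

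Put $s=1/(4R)$, and for $x\in Z$ let $E(x)=(1-s)x+sE$. This ball has radius $1/(32dR)>2\gamma$, has its center in $(d+1)B$, and lies in $\operatorname{conv}(H\cup\{x\})\subseteq\operatorname{conv}O$. Moreover,
$$u^\top y\ge(1-s)\,u^\top x-\tfrac14\qquad\text{for }y\in E(x).\tag{3}$$

Suppose a point $p$ is added to $H$. Then $\mu(p)\le\tau+8w$, so the bound on $H$ persists. By (3), $E(p)\subset G$. Its lattice points were therefore in $O\setminus H$ and are now in $H$. By Lemma 1(a) there are at least $ct$ of them.

Suppose instead that no point is added, and let $x\in O$ have $u^\top x\ge0$. Then $x\in Z$. The ball $E(x)$ contains a net point $p$. By (3), $u^\top p\ge-1/4$, so $p$ lies in $Z$ and was simulated. If $\mu(x)\le\tau$, convexity would give $\widehat\mu(p)\le\tau+8sw+w\le\tau+7w$, a contradiction. Thus every discarded point has $\mu>\tau$. The discarded points lie in $G$, so none is in $H$. They include all lattice points of $\frac12u+\frac12B$, which number at least $ct$. □

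*Proof of Theorem 2, given Theorem 1.* Set $w=\varepsilon/36$. Give the $k$th distinct solution $\lceil8\sigma^2w^{-2}\log(4k^2/\alpha)\rceil$ replications and use their mean as its estimate. Conditionally on the past, the error exceeds $w/2$ with probability at most $\alpha/(2k^2)$. So with probability at least $1-\alpha$ all errors are at most $w/2$. We work on this event.

First estimate $\mu^\star$. Run SCREEN$(\mathscr X,1/2)$, resetting $\tau$ before each test to the smallest estimate so far minus $8w$. Then $b>\tau+7w$ always, so no core arises. By Lemma 2, this stage simulates at most $C\log(2|\mathscr X|)$ solutions. Let $b^\star$ be its smallest estimate. Each solution was either simulated or cut at a threshold of at least $b^\star-8w$. Hence
$$b^\star-8w\le\mu^\star\le b^\star+w.$$

Now run the threshold procedure on $\mathscr X$ with $\tau=b^\star+w+\varepsilon/2$. We have $\tau\ge\mu^\star+\varepsilon/2$ and $\tau+8w\le\mu^\star+35\varepsilon/36$. Theorem 1 gives (i), (ii) and the bound on $K$. The bound on $N$ follows from the sample sizes.

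For (iv), condition (1) also holds with $g$ in place of $\mu$, and $\min_{\mathscr X}g\le b^\star+w\le\tau$. The run depends only on the estimates. So Theorem 1, applied to $g$, shows that the minimizers of $g$ are retained. □

## 6 COUNTING THE SIMULATED SOLUTIONS

It remains to prove Theorem 1. The point is that few solutions are undecided once the largest cap is small. We use the theorem of Andrews (1963): for $r\ge2$, an $r$-dimensional polytope of volume $V$ with vertices in $\mathbb Z^r$ has at most $C_rV^{a_r}$ vertices.

**Lemma 4** Let $A$ be lattice-convex of dimension $r\ge1$, and let $t\ge1$ be an integer. At most $C|A|^{a_r}t^{1-a_r}$ points of $A$ lie in some open halfspace that contains no more than $t$ points of $A$.

*Proof.* We first note that a lattice-convex set $A'$ of dimension at most $r$ has at most $C|A'|^{a_r}$ vertices. This is clear in dimensions zero and one. For thick sets it follows from Andrews's theorem and Lemma 1(b). For thin sets it follows by induction on the dimension, since each vertex is a vertex of its slice. By an affine change of variables, the bound holds for any lattice or coset of a lattice.

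Identify the lattice of $A$ with $\mathbb Z^r$, and take a prime $\pi$ with $2t\le\pi\le4t$. Choose $h\in\mathbb Z_\pi^r$ and $h_0\in\mathbb Z_\pi$ independently and uniformly. Put
$$A'=\{x\in A:h^\top x\equiv h_0\pmod\pi\}.$$
This set is empty or is lattice-convex in a coset of a sublattice. Also $\mathbb E|A'|=|A|/\pi$. By Jensen's inequality, its expected number of vertices is at most $C(|A|/\pi)^{a_r}$.

Let $x\in A$ lie in an open halfspace $G$ with $|A\cap G|\le t$. No other $y\in A\cap G$ is congruent to $x$ modulo $\pi$, because the segment $[x,y]$ would then contain more than $t$ points of $A\cap G$. Hence $\mathbb P(y\in A'\mid x\in A')=1/\pi$. With probability at least $\pi^{-1}(1-t/\pi)\ge1/(2\pi)$, therefore, $x$ is the only point of $A'$ in $G$. It is then a vertex of $A'$. Summing over all such $x$ bounds their number by $2\pi\cdot C(|A|/\pi)^{a_r}$. □

Define the *charge* of a call with resolution $\kappa$, including its recursive calls, to be
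$$(\text{number of solutions simulated})+\kappa^{-1}(\text{number retained as unverified}).$$
For $y\ge2$ put $\psi_0(y)=1$, $\psi_1(y)=\log y$, and $\psi_r(y)=y^{a_r}$ for $r\ge2$.

**Lemma 5** Suppose (1) holds. Let $A$ have dimension $r$, and put $y=\max\{2,|A|/\kappa\}$. Then SCREEN$(A,\kappa)$ has charge at most $C\psi_r(y)$. If $A$ is a core, so does SHAVE$(A,\kappa)$.

*Proof.* We use induction on $r$. The case $r=0$ is immediate. For $r\ge1$, Lemma 2 reduces the claim for SCREEN to the claim for SHAVE in dimensions at most $r$.

In SHAVE the number $t$ never increases, because $O$ shrinks and $H$ grows. Every point of $O\setminus H$ lies in an open halfspace disjoint from $H$, and that halfspace has at most $t$ points of $O$. Thus $O\setminus H$ is empty if $t=0$, and otherwise Lemma 4 gives
$$|O\setminus H|\le C|A|^{a_r}t^{1-a_r}.\tag{4}$$
At termination $t\le\kappa$, so the points of $O\setminus H$ contribute at most $Cy^{a_r}$ to the charge.

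Now consider the iterations with $2^j\kappa<t\le2^{j+1}\kappa$, where $j\ge0$ and $2^j\le y$. Inequality (4) bounds $|O\setminus H|$ at the first of them. By Lemma 3, each reduces it by at least $c2^j\kappa$. So there are at most $C(y/2^j)^{a_r}$ such iterations.

Step 3 has charge at most $C$. Step 2 makes at most $\omega$ calls on sets of lower dimension with at most $2^{j+1}\kappa$ points. By induction its charge is at most $C\psi_{r-1}(2^{j+1})$. The total charge is therefore at most
$$Cy^{a_r}+C\sum_{j\ge0:\ 2^j\le y}\left(\frac y{2^j}\right)^{a_r}\psi_{r-1}(2^{j+1}).$$
For $r=1$ this is at most $C\log y$. For $r\ge2$ we have $a_{r-1}<a_r$, so $\sum_j2^{-ja_r}\psi_{r-1}(2^{j+1})$ converges. The total is then at most $Cy^{a_r}$. □

*Proof of Theorem 1.* By Lemmas 2 and 3 and induction on the dimension, every discarded solution has $\mu>\tau$ and every verified solution has $\mu\le\tau+8w$.

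Outside SHAVE, the outermost run simulates at most $C\log(2|\mathscr X|)$ solutions. It leaves nothing unverified and finds at most $C$ cores, which are disjoint. In each core $A$, the polytope $H_0$ contains at least $c|A|$ lattice points by Lemma 1(a). All of them end up verified. In particular $|A|\le Cm_\tau$.

For such a core,
$$y=|A|/\kappa_A=\min\{2|A|,\ c_0^{-1}\delta^{-(d+1)/2}\}\ge2.$$
By Lemma 5 its charge is at most $Cy^a$. Since $a(d+1)/2=(d-1)/2$, this gives the stated bound on the number of simulated solutions.

If $\kappa_A=1/2$, nothing in the core is left unverified. Otherwise the number of unverified solutions is at most
$$C\kappa_Ay^a=C|A|\,y^{-2/(d+1)}=Cc_0^{2/(d+1)}\delta|A|,$$
where $C$ does not depend on $c_0$. Choose $c_0$ so small that this is at most $\delta$ times the $c|A|$ verified solutions in $H_0$. Summing over the cores completes the proof. □

## 7 LOWER BOUNDS

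**Theorem 3** Let $\mathscr X=\{-n,\dots,n\}^d$ with $n\ge16$. Let $1\le m\le|\mathscr X|$, $\varepsilon>0$, $\delta\in[0,1/2)$ and $\alpha\in(0,1/10]$, and let the outputs be normal with variance $\sigma^2>0$. Suppose a procedure satisfies Definitions 3 and 4 for every $\mu\in\mathscr M_C$ with $|\mathscr X_\varepsilon|\le m$. Then for some such $\mu$,
$$\mathbb EK\ge c\left(\log|\mathscr X|+\min\{m^a,\delta^{-(d-1)/2}\}\right).$$
If also $\delta=0$ and $m\ge m_0(d)$, then for some such $\mu$,
$$\mathbb EN\ge c\,m^a\,\frac{\sigma^2}{\varepsilon^2}\log\frac m\alpha.$$

On this class of objectives we may stop the procedure of Theorem 2 when it reaches its bound, so that the bound holds surely. Thus the two theorems determine the minimax order of $K$. They also determine the minimax order of $N$ when $\delta=0$, $\sigma\ge\varepsilon$, $m\ge m_0$ and $m^a\ge\log|\mathscr X|$.

*Proof of Theorem 3.* In each part we draw $\mu$ at random and bound the average cost.

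*The logarithmic term.* Let $J=\lfloor\log_2n\rfloor$ and draw $z$ uniformly from $\{0,\dots,2^J-1\}$. For $0\le j\le J$, let $I_j$ be the interval of integers in this range that share the first $j$ binary digits of $z$. Put
$$\mu(x)=2\varepsilon\Big(\max_{j}\,(4n)^{J-j}\operatorname{dist}(x_1,I_j)+\sum_{i\ge2}|x_i|\Big).$$
This function is convex and $\mathscr X_\varepsilon=\{(z,0,\dots,0)\}$. Since $\delta<1/2$, the output must equal $\mathscr X_\varepsilon$ with probability at least $0.8$.

If $j$ is the first index with $x_1\notin I_j$, the maximum is attained at $j$. So $\mu(x)$ is determined by the digits of $z$ up to the first disagreement with $x_1$. Reveal these digits whenever $x$ is simulated. Each new solution reveals at most two new digits in conditional expectation. Treat one element of $\mathsf S$ as a final query. Then all $J$ digits are revealed with probability at least $0.8$, so $0.8J\le2(\mathbb EK+1)$. As $J\ge4$, this gives $\mathbb EK\ge c\log|\mathscr X|$.

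*The hard objectives.* Let $P$ be the convex hull of $\mathbb Z^d\cap\lambda B$. Bárány and Larman (1998) proved that, for $\lambda\ge\lambda_0(d)$, it has $M\ge c\lambda^{da}$ vertices. We may assume $\lambda_0\ge2$. With a constant $c_1$ to be chosen, take
$$\lambda=\min\{m^{1/d}/3,\ c_1\delta^{-(d+1)/(2d)}\},\qquad\ell=\lfloor m^{1/d}/(3\lambda)\rfloor\ge1.$$
If $\lambda<\lambda_0$, the minimum in the theorem is bounded and the logarithmic term suffices. So assume $\lambda\ge\lambda_0$. The lattice points of $\ell P$ lie in $\mathscr X$ and number at most $(3\ell\lambda)^d\le m$.

For each vertex $v$ of $P$, the other lattice points of $P$ span a full-dimensional polytope. Choose one of its facets whose hyperplane separates it from $v$. This gives an affine function $\phi_v$ with $\phi_v(v)=1$ and $\phi_v\le0$ at the other lattice points of $P$. Equality holds at $d$ affinely independent lattice points $v_1,\dots,v_d$ of $P$. Define
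$$Z_v=\{x\in\ell P\cap\mathbb Z^d:\phi_v(x/\ell)>1/2\}.$$
These sets are disjoint. Indeed, if $x\in Z_v$, every representation of $x/\ell$ as a convex combination of vertices gives $v$ weight above $1/2$.

The set $Z_v$ contains the points $\ell v+\sum_ik_i(v_i-v)$ with integers $k_i\ge0$ and $\sum_ik_i<\ell/2$. Call this subset $Z_v'$. Its size $\zeta$ is the same for all $v$, and $\zeta\ge(\ell/2)^d/d!$. Hence $M\zeta/m\ge c\lambda^{-2d/(d+1)}$. Choose $c_1$ so small that $M\zeta\ge10\delta m$.

Let $\Omega$ contain each vertex independently with probability $1/2$, and put
$$\mu_\Omega(x)=\max\Big\{\beta\operatorname{dist}(x,\ell P),\ \max_{v\in\Omega}\beta_v\big(\phi_v(x/\ell)-\tfrac12\big)\Big\}.$$
Choose $\beta_v>0$ so that the smallest value of its term on $Z_v$ is $2\varepsilon$. Choose $\beta$ so large that, at every solution outside $\ell P$, the first term is at least $2\varepsilon$ and exceeds the terms of all vertices.

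Then $\mu_\Omega$ is convex and $\mu^\star=0$. Every solution is either optimal or has value at least $2\varepsilon$, and $|\mathscr X_\varepsilon|\le m$. Whether $v\in\Omega$ affects the values only on $Z_v$. The points of $Z_v$ are optimal exactly when $v\notin\Omega$.

*The number of solutions.* Let $T_v$ be the event that a point of $Z_v$ is simulated. Until that happens, the run does not depend on whether $v\in\Omega$. So, for $x\in Z_v'$, confidence gives
$$\mathbb P(x\in\mathsf S\mid v\in\Omega)\ge\mathbb P(x\in\mathsf S,\ T_v^c\mid v\notin\Omega)\ge0.9-\mathbb P(T_v).$$
Let $U$ count the retained points of $\bigcup_{v\in\Omega}Z_v'$. Since $\sum_v\mathbb P(T_v)\le\mathbb EK$, we obtain
$$\mathbb EU\ge\tfrac12\zeta\,(0.9M-\mathbb EK).$$
On the other hand, $U\le M\zeta$ always. On the event in Definition 4 we have $|\mathsf S|\le2m$, so $U\le2\delta m$. Therefore $\mathbb EU\le0.1M\zeta+2\delta m\le0.3M\zeta$. It follows that $\mathbb EK\ge0.3M\ge c\min\{m^a,\delta^{-(d-1)/2}\}$. One of the two constructions gives at least half the sum of the two bounds.

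*The number of replications.* Let $\delta=0$. Then $\ell=1$ and $Z_v=\{v\}$, and the value at $v$ is $0$ or $2\varepsilon$. Let $F_v$ be the event that $v$ is retained and no element of $\Omega\setminus\{v\}$ is retained. The two guarantees give $\mathbb P(F_v\mid v\notin\Omega)\ge0.8$.

The events $F_v\cap\{v\in\Omega\}$ are disjoint, and each violates consistency. Hence $\sum_v\mathbb P(F_v\mid v\in\Omega)\le2\alpha$. At least half of the vertices thus have $\mathbb P(F_v\mid v\in\Omega)\le4\alpha/M$.

For such a vertex, let $n_v$ be its number of replications. Compare the joint laws of $\Omega\setminus\{v\}$ and the data given $v\notin\Omega$ and given $v\in\Omega$. The chain rule and data processing for relative entropy, as in Kaufmann et al. (2016), give
$$\frac{2\varepsilon^2}{\sigma^2}\,\mathbb E[n_v\mid v\notin\Omega]\ge0.8\log\frac M{4\alpha}-\log2.$$
For $m\ge m_0(d)$, the right side is at least $c\log(m/\alpha)$. Summing $\mathbb En_v\ge\frac12\mathbb E[n_v\mid v\notin\Omega]$ over these vertices finishes the proof. □

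**Remark 4** Ties are not the source of the difficulty. Adding $\eta\|x-x_0\|^2$ to $\mu_\Omega$ makes any chosen optimum $x_0$ unique, and leaves $\mathscr X_\varepsilon$ unchanged for small $\eta>0$. For a procedure with a bounded budget, the law of the run is continuous in $\eta$. So Theorem 3 applies to such procedures even if their guarantees are required only when the optimum is unique.

## 8 CONCLUDING REMARKS

On an integer lattice of fixed dimension, the worst-case cost of screening a convex objective has two parts. Locating the near-optimal region takes logarithmically many solutions. Separating it exactly from the poor solutions takes as many as a lattice polytope of that size can have vertices. Tolerating a small fraction of poor solutions makes the second part independent of the size of the problem.

The results have limits. Our constants grow very quickly with $d$, and we count simulations but not computation, so the procedure is not yet a practical one. Some exponential growth is unavoidable, since every function on $\{0,1\}^d$ satisfies Definition 2. We have shown the number of replications to be optimal only in the regime stated after Theorem 3. Finally, the hard objectives are steep outside their near-optimal region. A known bound on the range of $\mu$ may lower the cost, and the sharp rate under such a bound is not determined here.
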